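# Limits of pointwise second order sufficient conditions for bilevel set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The second order sufficient condition of Dempe and Gadhi for optimistic bilevel problems can be checked with upper semicontinuous approximate Hessians and their recession matrices. We ask what remains when approximate Hessians are given only at the reference point and the leader's objective is perturbed linearly. We construct a problem in which, for almost every perturbation in an open set, a nonoptimal point satisfies the condition, except that the recession matrices are only semidefinite. With a convex set valued constraint, nonoptimal points satisfy the full condition for a non-null set of perturbations. In both examples the gradients can have any modulus of continuity weaker than Lipschitz. In contrast, for finitely many $C^1$ inequality constraints, $C^1$ objectives and a $C^1$ value function, the full condition is sufficient for almost every perturbation, without a constraint qualification. Here the condition is formed from approximate Hessians, in the upper Dini sense, of the individual functions. The proof uses the absolute continuity of quasisymmetric mappings.

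**Keywords** Approximate Hessian · Recession matrices · Bilevel optimization · Sufficient optimality conditions · Linear perturbations · Support function · Quasisymmetric mappings

**Mathematics Subject Classification** 90C46 · 49J52 · 90C31 · 30C65

## 1 Introduction

Second order optimality conditions for bilevel problems have been derived e.g. in [3,9,11]. The papers [9,11] assume $C^2$ data. Dempe and Gadhi [3] use second order approximations [1] and support functions, which allows much rougher data. For a $C^1$ function, they obtain such an approximation from an upper semicontinuous approximate Hessian [3, Proposition 2.8]; see also [7,10]. This set may be unbounded, and their sufficient condition [3, Theorem 4.2] requires positivity of its recession matrices as well.

Without semicontinuity, an approximate Hessian describes the gradient only along lines through the reference point. Conditions along lines are sufficient for $C^{1,1}$ functions [5] and for $\ell$-stable functions [2], but they can fail for $C^1$ data [6]. A failure at one point of one problem might be accidental. The usual way to decide this is to perturb the problem linearly. The generic second order theory of [4,14] does not apply here, since it needs semialgebraic or $C^2$ data.

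We consider, for $u=(x,y)\in\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}$ and a parameter $v\in\mathbb R^n$, the optimistic problem

$$(P_v):\quad\begin{cases}\text{Minimize } f_v(u):=f(u)-\langle v,u\rangle\\ \text{subject to: } 0\in F(x,y),\ y\in S(x).\end{cases}$$

Here $F$ and $G$ are set valued mappings, and $S(x)$ and $V(x)$ are the solution set and the optimal value of $\min_y\{g(x,y):0\in G(x,y)\}$.

By the *pointwise condition* we mean the condition of [3, Theorem 4.2], applied to approximate Hessians at the reference point alone. We prove the following.

- If semidefinite recession matrices are admitted, the pointwise condition can accept a nonoptimal point for almost every $v$ in an open set. In our example, no condition based on values, gradients and approximate Hessians at the point can distinguish these points from global solutions (Theorem 3.2).
- If $G$ has closed convex values in $\mathbb R^2$ and $C^1$ support functions, the pointwise condition itself can fail for a non-null set of $v$, even with an approximate Hessian consisting of one matrix (Theorem 3.3).
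- Suppose that the constraints are finitely many inequalities, and that the data and $V$ are $C^1$. Then the pointwise condition, formed as in Definitions 2.1 and 2.3, implies quadratic growth for almost every $v$ (Theorem 4.1). The exceptional set can have full Hausdorff dimension (Proposition 5.3).
- For unconstrained $C^1$ problems with $n\ge2$ and almost every $v$, the pointwise condition holds only where the classical Hessian exists and is positive definite (Corollary 5.1). This is false for $n=1$.

Sect. 2 collects definitions and two tools. Section 3 contains the examples, Sect. 4 the sufficient condition, and Sect. 5 the unconstrained case.

## 2 Preliminaries

Norms of vectors are Euclidean, $B(x,r)$ is a closed ball, and $\widehat w:=w/|w|$. We often use the inequality $|\widehat w-\widehat z|\le2|w-z|/|z|$. Null sets refer to Lebesgue measure.

**Definition 2.1** [7] Let $h$ be $C^1$ near $u\in\mathbb R^n$. A nonempty closed set $\partial^2h(u)$ of $n\times n$ matrices is an approximate Hessian of $h$ at $u$ if, for all $\xi,d\in\mathbb R^n$,

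$$\limsup_{s\searrow0}\frac{\langle\xi,\nabla h(u+sd)-\nabla h(u)\rangle}{s}\le\sup_{M\in\partial^2h(u)}\langle\xi,Md\rangle.\tag{2.1}$$

**Remark 2.2** In [3], this inequality is required with a lower limit and only for $\xi\in\mathbb R^n_+$. That is weaker, so our examples also hold for the definition in [3]. Theorem 4.1 needs the upper limit; see Remark 4.4.

The recession cone $\mathcal B_\infty$ of a closed set $\mathcal B$ of matrices is the set of limits of sequences $s_jB_j$ with $B_j\in\mathcal B$ and $s_j\searrow0$. We call $\mathcal B$ *positive on a cone $T$* if

$$\langle Bd,d\rangle>0\quad\text{for all }B\in\mathcal B\cup(\mathcal B_\infty\setminus\{0\}),\ d\in T\setminus\{0\}.$$

The support function of $G$ is $C_G(t,u):=\inf_{a\in G(u)}\langle t,a\rangle$. As in [3], we replace $y\in S(x)$ by $0\in G(u)$ and $g(u)-V(x)\le0$. The Lagrangian is then

$$L=f_v+C_F(t_F,\cdot)+C_G(t_G,\cdot)+t_V(g-V).\tag{2.2}$$

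Suppose that each of $F$ and $G$ is a single valued mapping plus the nonnegative orthant. Suppose also that these mappings and $f,g,V$ are $C^1$ on an open set $\Omega\subset\mathbb R^n$. On $\Omega$, problem $(P_v)$ then has the form

$$(P_v^*):\quad\text{Minimize } f_v(u)\ \text{ subject to: } u\in C:=\{u\in\Omega:h_i(u)\le0,\ i=1,\dots,m\},$$

where $h_0:=f$ and $h_1,\dots,h_m$ belong to $C^1(\Omega)$. For $u\in C$, let $I(u)$ be the set of active indices. The linearized cone $T^{Lin}(u)$ is given by $\langle\nabla h_i(u),d\rangle\le0$, $i\in I(u)$. It contains the subspace

$$T(u):=\{d:\langle\nabla h_i(u),d\rangle=0,\ i\in I(u)\}.$$

For $t\in\mathbb R^m_+$, put $t_0:=1$, $I_+:=\{i\ge1:t_i>0\}$ and $I_0:=I_+\cup\{0\}$.

**Definition 2.3** A triple $(u,t,v)$ is *stationary* if $u\in C$, $I_+\subset I(u)$ and $v=\sum_{i\in I_0}t_i\nabla h_i(u)$. It is *certified* if, in addition, there are approximate Hessians $\partial^2h_i(u)$, $i\in I_0$, such that

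$$\mathcal B:=\operatorname{cl}\sum_{i\in I_0}t_i\,\partial^2h_i(u)\tag{2.3}$$

is positive on $T(u)$.

**Remark 2.4** For a $C^1$ Lagrangian, the hypotheses of [3, Theorem 4.2] amount to stationarity and positivity on $T^{Lin}(u)$. Our sufficient condition needs positivity only on $T(u)$. In our examples the two sets coincide.

The first tool is a category argument of a kind familiar from differentiation theory; compare [12,15].

**Lemma 2.5** *Let $Y$ be a Euclidean space, $P\subset Y$ closed, and $O\subset Y$ an open cone. Assume that, for each $w\in O$, one has $sw\in P$ whenever $|s|$ is small enough. Let $\Sigma\subset O$ be compact and $\varepsilon>0$. Then there are a compact set $Z\subset O$ and $\rho>0$ such that*

(1) *every $e\in\Sigma$ is a sum $a+b$ with $a,b\in Z$ and $|a-b|\le\varepsilon$;*

(2) *$sw\in P$ whenever $|s|\le\rho$, $w\in Y$ and $\operatorname{dist}(w,Z)\le\rho$.*

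*Proof* The sets $O_j:=\{w\in O:sw\in P\text{ for }|s|\le1/j\}$ are closed in $O$, increase with $j$, and cover $O$. By Baire's theorem, the union $O'$ of their interiors is dense in $O$.

For $e\in\Sigma$, the set $O'\cap(e-O')$ is dense near $e/2$. Hence $e=a+b$ with $a,b\in O'$ and $|a-b|\le\varepsilon$. Adding $(e'-e)/2$ to both summands treats all $e'$ near $e$. A finite cover of $\Sigma$ gives a compact set $Z\subset O'$ satisfying (1). This set lies in the interior of one $O_j$, which gives (2). □

An injective mapping $\Phi$ on a set $A$ is *quasisymmetric* if there is a homeomorphism $\vartheta$ of $[0,\infty)$ with

$$\frac{|\Phi(a)-\Phi(x)|}{|\Phi(b)-\Phi(x)|}\le\vartheta\Big(\frac{|a-x|}{|b-x|}\Big)\qquad(a,b,x\in A,\ b\ne x).$$

**Theorem 2.6** (Semmes [13]) *Let $k\ge2$, $A\subset\mathbb R^k$, and let $\Phi:A\to\mathbb R^k$ be quasisymmetric. Then $\Phi(A)$ is null if and only if $A$ is null.*

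Kovalev [8] showed that nonconstant mappings satisfying (2.4) below on a domain are locally quasisymmetric. We need a version of this near the density points of a compact set.

**Proposition 2.7** *Let $k\ge2$, $0<\delta<1$, and let $\Phi:\mathbb R^k\to\mathbb R^k$ be Lipschitz. Suppose that $\Phi$ is injective on a compact set $A$ and that*

$$\langle\Phi(b)-\Phi(a),b-a\rangle\ge\delta\,|\Phi(b)-\Phi(a)|\,|b-a|\qquad(a,b\in A).\tag{2.4}$$

*Then $D\Phi$ is invertible almost everywhere on $A$.*

*Proof* Suppose not, and put $\eta:=\delta^3/1024$. By the density theorem and Egorov's theorem, there are $s_1>0$ and a compact set $A_0\subset A$ of positive measure with the following properties. We have $\det D\Phi=0$ on $A_0$ and $\operatorname{diam}A_0\le s_1$. Moreover, for $x\in A_0$ and $0<s\le s_1$, every point of $B(x,7s)$ is within $\eta s$ of $A$.

The set $\Phi(A_0)$ is null by the area formula. By Theorem 2.6, we obtain a contradiction once we show that $\Phi$ is quasisymmetric on $A_0$.

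Put $M(c,R):=\operatorname{diam}\Phi(A\cap B(c,R))$. By (2.4), for $a\ne b$ in $A$ and a unit vector $e$,

$$|\widehat{b-a}-e|\le\delta/2\ \Longrightarrow\ \langle\Phi(b)-\Phi(a),e\rangle\ge\tfrac\delta2|\Phi(b)-\Phi(a)|.\tag{2.5}$$

Fix $x\in A_0$ and $s\le s_1$. We claim that, with $K$ depending only on $\delta$,

$$M(x,3s)\le K|\Phi(b)-\Phi(a)|\quad\text{if }a,b\in A\cap B(x,2s),\ |b-a|\ge s/2.\tag{2.6}$$

Let $c:=(a+b)/2$ and $R_0:=\delta s/16$. For $z\in A\cap B(c,R_0)$, apply (2.5) with $e=\widehat{b-a}$ to the pairs $a,z$ and $z,b$, and add. This gives $|\Phi(z)-\Phi(a)|\le\frac2\delta|\Phi(b)-\Phi(a)|$. Hence

$$M(c,R_0)\le\tfrac4\delta|\Phi(b)-\Phi(a)|.$$

Next let $\theta:=\delta/4$ and $R_0\le R\le5s$. Fix $a_0\in A\cap B(c,R_0)$, let $z\in A$ satisfy $R<|z-c|\le(1+\theta^2/4)R$, and put $w:=\Phi(z)-\Phi(a_0)$. Since $k\ge2$, there is a unit vector $\xi\perp z-c$ with $\langle w,\xi\rangle\le0$. The unit vector $d:=\theta\,\widehat{z-c}+\sqrt{1-\theta^2}\,\xi$ satisfies $\langle w,d\rangle\le\theta|w|$.

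The point $z-\theta|z-c|d$ has distance $\sqrt{1-\theta^2}\,|z-c|\le(1-\theta^2/4)R$ from $c$. Choose $a'\in A$ within $\eta s=\theta^2R_0/4$ of this point. Then $a'\in B(c,R)$ and $|\widehat{z-a'}-d|\le\theta$. By (2.4),

$$\delta\big(|w|-M(c,R)\big)\le\langle\Phi(z)-\Phi(a'),\widehat{z-a'}\rangle\le\tfrac\delta2|w|+M(c,R).$$

Thus $|w|\le\frac4\delta M(c,R)$, and so $M(c,(1+\theta^2/4)R)\le\frac8\delta M(c,R)$. Starting from $R_0$, the radius exceeds $5s$ after a number of such steps that depends only on $\delta$. Since $B(x,3s)\subset B(c,5s)$, this proves (2.6).

Now choose $a_1,a_2\in A\cap B(x,s)$ and a unit vector $e$ with $\Phi(a_1)-\Phi(a_2)=M(x,s)e$. Take $b\in A$ within $\eta s$ of $a_1+\frac34se$. By (2.5) and (2.6),

$$M(x,3s)\ge\langle\Phi(b)-\Phi(a_2),e\rangle\ge\big(1+\tfrac{\delta}{2K}\big)M(x,s).$$

Applying (2.6) to $x$ and a point of $A$ within $\eta s$ of $x+\frac34se$ gives $M(x,3s)\le KM(x,s)$. Iterating these two inequalities, we find $K',\alpha,\beta>0$, depending only on $\delta$, such that

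$$M(x,s')\le K'\max\{(s'/s)^\alpha,(s'/s)^\beta\}\,M(x,s)\qquad(0<s,s'\le s_1).$$

Finally, for $b\in A_0\setminus\{x\}$, (2.6) gives

$$M(x,|b-x|)/K\le|\Phi(b)-\Phi(x)|\le M(x,|b-x|).$$

Hence $\Phi$ is quasisymmetric on $A_0$. □

## 3 Failure of pointwise second order conditions

Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(r)/r\to\infty$ as $r\to0$. We write $h\in C^{1,\omega}$ if $h$ is $C^1$ and, for some $K$, one has $|\nabla h(x)-\nabla h(x')|\le K\omega(|x-x'|)$ whenever $0<|x-x'|\le1$. Decreasing $\omega$, we may assume that $\omega(r)\le r\log(e+1/r)$.

We first construct a convex function whose derivative is a Cantor function. We then subtract bumps which no fixed line detects.

Put $D_0:=1$, $\kappa_j:=256^{-j}D_{j-1}^{-2}$ and $D_j:=D_{j-1}/\kappa_j$. Let $N_j$ be positive multiples of $8$, to be chosen below. Starting from $\lambda_0=\mu_0=1$, define

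$$\ell_j:=\lambda_{j-1}/N_j,\qquad\lambda_j:=\kappa_j\ell_j,\qquad\mu_j:=\mu_{j-1}/N_j,\qquad s_j:=8^jD_{j-1}\lambda_j.$$

Then

$$\mu_j=D_j\lambda_j=D_{j-1}\ell_j,\qquad\ell_j\lambda_j=4^js_j^2,\qquad8^j\lambda_j\le s_j\le\ell_j.\tag{3.1}$$

The interval of level $0$ is $[0,1]$. Divide each interval of level $j-1$ into $N_j$ cells of length $\ell_j$. The closed left part of length $\lambda_j$ of each cell is an interval of level $j$. The interior of the rest of the cell is its *gap*.

These intervals define a Cantor set $E$. It is null, because the intervals of level $j$ have total length $1/D_j$. Let $\sigma_j$ be the distribution function of the uniform probability measure on the intervals of level $j$. Each of these intervals has mass $\mu_j$, and $|\sigma_j-\sigma_{j-1}|\le\mu_j$. Put

$$\sigma:=\lim\sigma_j,\qquad\psi(\xi):=\int_0^\xi\sigma,\qquad\varphi_0(x):=\psi(x_1)+\tfrac12x_2^2\quad(x\in\mathbb R^2).$$

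Choose smooth functions $\alpha_j,\beta_j:\mathbb R\to[0,1]$ as follows.

- The function $\alpha_j$ has compact support in $(0,2^{j+2})$, with $\alpha_j(3)=1$ and $-2^{-j}\le\alpha_j'\le\frac12$.
- The function $\beta_j$ has period $1$, with $\beta_j(0)=1$ and $|\beta_j'|\le2^{j+1}$. It vanishes at distance at least $2^{-j}$ from $\mathbb Z$.

For an interval $J=[b-\lambda_j,b]$ of level $j\ge1$, put $q_J:=\sigma(b)\in\mu_j\mathbb Z$ and

$$\chi_J(x):=\mu_j\lambda_j\,\alpha_j\Big(\frac{x_1-b}{\lambda_j}\Big)\beta_j\Big(\frac{x_2}{s_j}\Big).$$

By (3.1),

$$-2^{-j}\mu_j\le\partial_1\chi_J\le\tfrac12\mu_j,\qquad|\partial_2\chi_J|\le2^{-j}\ell_j.\tag{3.2}$$

If $x\in\operatorname{supp}\chi_J$, then $x_1$ lies in the gap of $J$, so $\sigma(x_1)=q_J$. Moreover, $x_1$ has distance at least $\ell_j/2$ from the right end of that gap and from every other interval of level $j$. The supports are pairwise disjoint and miss $E\times\mathbb R$.

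Let $\chi_j$ be the sum of the $\chi_J$ of level $j$, and define

$$\varphi:=\varphi_0-\sum_{j\ge1}\chi_j.$$

The functions $\sigma_j-\sigma_{j-1}$ and $\nabla\chi_j$ are bounded by $\mu_j$. Since $\mu_j/\lambda_j=D_j$, they have a Lipschitz constant $K_j$ that does not depend on the numbers $N_i$. Choose $N_j$ so large that

$$\min\{2\mu_j,K_jr\}\le2^{-j}\omega(r)\quad\text{for all }r>0.$$

This is possible because $K_jr\le2^{-j}\omega(r)$ for small $r$ and $\omega$ is nondecreasing. Summing over $j$ shows that $\psi,\varphi_0,\varphi\in C^{1,\omega}$.

For $p\in(0,1)$, let $X(p):=\min\sigma^{-1}(p)\in E$, and let $J_j$ be the interval of level $j$ containing $X(p)$. Call $(p,z)\in(0,1)\times\mathbb R$ *typical* if

(a) $\sigma'(X(p))=+\infty$;

(b) $\operatorname{dist}(p,\mu_j\mathbb Z)\ge2^{1-j}\mu_j$ and $\operatorname{dist}(z,s_j\mathbb Z)\ge2^{1-j}s_j$ for all large $j$;

(c) $q_{J_j}-p\le\mu_j/8$ for infinitely many $j$.

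Almost every pair is typical. Indeed, the increasing function $X$ has a null range, so $X'(p)=0$ almost everywhere, and this implies (a). Property (b) follows from the first Borel–Cantelli lemma. Since $8$ divides each $N_j$, the events in (c) are independent and have probability $1/8$, so the second Borel–Cantelli lemma gives (c).

**Lemma 3.1** *Let $(p,z)$ be typical and $\bar x:=(X(p),z)$.*

(1) *Each line through $\bar x$ meets $\operatorname{supp}\chi_{J_j}$ for only finitely many $j$.*

(2) *The functions $h=\varphi$ and $h=\varphi_0$ have the same value and the same gradient $(p,z)$ at $\bar x$. Both satisfy*

$$\lim_{s\searrow0}\frac{\langle\xi,\nabla h(\bar x+sd)-\nabla h(\bar x)\rangle}{s}=\begin{cases}+\infty,&\xi_1d_1>0,\\ \xi_2d_2,&\xi_1d_1=0,\\-\infty,&\xi_1d_1<0.\end{cases}\tag{3.3}$$

(3) *One has*

$$\liminf_{x\to\bar x}\frac{\varphi(x)-\varphi(\bar x)-\langle\nabla\varphi(\bar x),x-\bar x\rangle}{|x-\bar x|^2}=-\infty.$$

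*Proof* (1) If $d_1=0$, the line $\bar x+\mathbb Rd$ meets no support. Otherwise let $\bar x+sd\in\operatorname{supp}\chi_{J_j}$ with $j$ large. Then $|sd_1|\le(2^{j+2}+1)\lambda_j$. The condition on $z$ in (b) gives $|sd_2|\ge2^{-j}s_j\ge4^j\lambda_j$. For fixed $d$, these inequalities bound $j$.

(2) Every $\chi_j$ vanishes near $\bar x$, which gives the first assertion. For $\varphi_0$, (3.3) follows from (a). For $\varphi$, it is clear when $d_1=0$.

Let $d_1\neq0$. Outside the supports we have $\nabla\varphi=\nabla\varphi_0$. So suppose that $x=\bar x+sd$ lies in $\operatorname{supp}\chi_J$, where $J$ has level $j$. As $s\to0$ we have $j\to\infty$, and $J\ne J_j$ by (1).

If $J$ lies to the right of $J_j$, then $q_J-p\ge\mu_j$. If it lies to the left, then $p-q_J\ge2^{1-j}\mu_j$ by (b). In both cases, (3.2) gives

$$\frac{\partial_1\varphi(x)-p}{sd_1}\ge\frac12\,\frac{\sigma(x_1)-p}{sd_1}.$$

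The right side tends to $+\infty$ by (a). Also $|sd_1|\ge\ell_j/2$, so $|\partial_2\chi_J(x)|\le2^{1-j}|sd_1|=o(s)$. This proves (3.3).

(3) Let $b_j$ be the right end of $J_j$, and let $z_j$ be a point of $s_j\mathbb Z$ nearest to $z$. For $x^j:=(b_j+3\lambda_j,z_j)$ we have

$$|x^j-\bar x|\le s_j,\qquad\chi_{J_j}(x^j)=\mu_j\lambda_j=4^jD_{j-1}s_j^2.\tag{3.4}$$

For the indices in (c), the numerator at $x^j$ is at most

$$4\lambda_j(q_{J_j}-p)+\tfrac18s_j^2-\mu_j\lambda_j\le\big(\tfrac18-\tfrac124^j\big)s_j^2.\qquad\square$$

For $h:\mathbb R^2\to\mathbb R$, let $(P_v^h)$ be problem $(P_v)$ with $n_1=2$, $n_2=1$, no upper level constraint, and

$$f(x,y)=g(x,y)=y,\qquad G(x,y)=h(x)-y+\mathbb R_+.$$

Then $V=h$, and the feasible set is the graph of $h$.

**Theorem 3.2** *For almost every $v$ in the open set $\{v\in\mathbb R^3:v_1>0,\ v_3>0,\ v_1+v_3<1\}$, problem $(P_v^\varphi)$ has a stationary triple $(\bar u,t,v)$ with the following properties.*

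(1) *There is a set $\mathcal B$ of the form (2.3) whose matrices are uniformly positive definite on $T^{Lin}(\bar u)$ and whose recession matrices are positive semidefinite.*

(2) *The point $\bar u$ is not a local optimal solution of $(P_v^\varphi)$.*

(3) *The point $\bar u$ is the unique global solution of $(P_v^{\varphi_0})$. The data and value functions of the two problems have the same values, the same gradients and the same approximate Hessians at $\bar u$.*

*Proof* Put $\theta:=1-v_3$. For almost every such $v$, the pair $(p,z):=(v_1,v_2)/\theta$ is typical. Let $\bar u:=(\bar x,\varphi(\bar x))$.

The constraints of $(P_v^*)$ are $h_1=\varphi(x)-y$ and $h_2=-h_1$. With $t=(\theta,0)$, the triple is stationary, and

$$T^{Lin}(\bar u)=T(\bar u)=\{d:d_3=pd_1+zd_2\}.$$

By (3.3), $\{\operatorname{diag}(b,1,0):b\ge1\}$ is an approximate Hessian of $h_1$ at $\bar u$. Take $\partial^2f(\bar u)=\{0\}$. Then $\langle Bd,d\rangle\ge\theta(d_1^2+d_2^2)$ for $B\in\mathcal B$, and $\mathcal B_\infty=\{\operatorname{diag}(b,0,0):b\ge0\}$. This proves (1).

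On the graph of $h$, the objective equals $\theta\,(h(x)-px_1-zx_2)$. Hence (2) follows from Lemma 3.1(3). For $h=\varphi_0$ this function is convex, and $\bar x$ is its only critical point by (a). The rest of (3) follows from Lemma 3.1(2), since the limits (3.3) determine which sets satisfy (2.1). □

With a set valued constraint, the unbounded matrices can be removed altogether.

**Theorem 3.3** *There is a problem $(P_v)$ with $n_1=2$, $n_2=1$, $f=g=y$ and no upper level constraint which has the following properties.*

(1) *The values of $G$ are nonempty closed convex subsets of $\mathbb R^2$ with $G(u)+\mathbb R^2_+=G(u)$. The functions $V$ and $C_G(t,\cdot)$, $t\in\mathbb R^2_+$, belong to $C^{1,\omega}$, and $\nabla_uC_G$ is continuous on $\mathbb R^2_+\times\mathbb R^3$.*

(2) *For a non-null set of $v$, there are a feasible point $\bar u$ and $t_G\in\mathbb R^2_+$ with $|t_G|\le1$ and $C_G(t_G,\bar u)=0$ such that the Lagrangian (2.2) with $t_V=0$ satisfies $\nabla L(\bar u)=0$. It has an approximate Hessian at $\bar u$ consisting of one matrix, which is positive definite on the tangent plane to the graph of $V$. Nevertheless, $\bar u$ is not a local optimal solution.*

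*Proof* The conjugate $\psi^*$ is convex and continuous on $[0,1]$. For $J$ of level $j$, let $\tau_J$ be the continuous function which equals $1$ at $q_J$, vanishes outside $(q_J-\mu_j,q_J+2^{-j}\mu_j)$, and is affine on the two remaining intervals. For $p\in[0,1]$ put

$$\Lambda(p,x):=px_1-\psi^*(p)+\tfrac12|x|^2-\sum_J\tau_J(p)\chi_J(x).$$

The estimates used for $\varphi$ show that $\Lambda(p,\cdot)\in C^{1,\omega}$ and that $\nabla_x\Lambda$ is jointly continuous. We claim that $\Lambda(\cdot,x)$ is concave and that

$$\max_{p\in[0,1]}\Lambda(p,x)=\varphi(x)+\tfrac12x_1^2.\tag{3.5}$$

This is clear if $x$ lies in no support. Let $x\in\operatorname{supp}\chi_J$, where $J=[b-\lambda_j,b]$. Then $\Lambda(\cdot,x)$ is concave on each side of $q_J$. The subdifferential $\partial\psi^*(q_J)$ contains the closure of the gap of $J$. So the left derivative of $\Lambda(\cdot,x)$ at $q_J$ is at least

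$$x_1-b-\chi_J(x)/\mu_j\ge0,$$

where we used (3.2). If $q_J<1$, the right derivative is at most

$$-\ell_j/2+2^j\chi_J(x)/\mu_j\le-\ell_j/2+2^j\lambda_j\le0.$$

Thus $\Lambda(\cdot,x)$ is concave and attains its maximum at $q_J$. Since $q_Jx_1-\psi^*(q_J)=\psi(x_1)$, (3.5) follows.

Define

$$G(x,y):=\{a\in\mathbb R^2:(1-p)a_1+pa_2\ge\Lambda(p,x)-y\ \text{ for all }p\in[0,1]\}.$$

A continuous concave function on $[0,1]$ is the infimum of its affine majorants. Therefore

$$C_G\big(\theta(1-p,p),(x,y)\big)=\theta\,(\Lambda(p,x)-y)\qquad(\theta\ge0).$$

By (3.5), $V(x)=\varphi(x)+\frac12x_1^2$. This proves (1).

Let $(p,z)$ be typical and $0<\theta<1$. Put

$$\bar u:=(\bar x,V(\bar x)),\qquad t_G:=\theta(1-p,p),\qquad v:=\big(\theta(p+X(p)),\ \theta z,\ 1-\theta\big).$$

Then $C_G(t_G,\bar u)=0$ and $\nabla L(\bar u)=0$.

By (b), for large $j$ the only interval of level $j$ with $\tau_J(p)\ne0$ is $J_j$. By Lemma 3.1(1), on each line through $\bar x$ the gradient of $\sum_J\tau_J(p)\chi_J$ vanishes near $\bar x$. Hence $\{\theta\operatorname{diag}(1,1,0)\}$ is an approximate Hessian of $L$ at $\bar u$.

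On the feasible set, $f_v=\theta\,(V(x)-\langle\nabla V(\bar x),x\rangle)$. So $\bar u$ is not locally optimal, by Lemma 3.1(3).

Finally, $p$ is a $1$-Lipschitz function of $p+X(p)$. Thus $(p,z,\theta)$ is a locally Lipschitz function of $v$. The triples $(p,z,\theta)$ fill a set of positive measure, so the vectors $v$ do not form a null set. □

## 4 Second order sufficient condition

In this section, $h_0,\dots,h_m\in C^1(\Omega)$ are arbitrary. No constraint qualification is assumed. This matters for bilevel problems, because the constraint $g-V\le0$ is degenerate.

**Theorem 4.1** *There is a null set $\mathcal N\subset\mathbb R^n$ such that every certified triple $(u,t,v)$ with $v\notin\mathcal N$ has the following properties.*

(1) *There is $c>0$ such that $f_v(z)\ge f_v(u)+c|z-u|^2$ for all $z\in C$ near $u$.*

(2) *If $\dim T(u)\ge2$, there is a positive definite quadratic form $q$ on $T(u)$ such that, for every unit vector $e\in T(u)$,*

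$$\liminf_{\substack{r\searrow0,\ e'\to e\\u+re'\in C}}\frac{f_v(u+re')-f_v(u)}{r^2}=q(e).\tag{4.1}$$

For a certified triple, write $T=T(u)$, let $\Pi$ be the orthogonal projection onto $T$, and put

$$W:=\operatorname{span}\{\nabla h_i(u):i\in I_+\}\subset T^\perp,\qquad\Delta_i(w):=\nabla h_i(u+w)-\nabla h_i(u).$$

The Lagrangian $L=f_v+\sum_{i\in I_+}t_ih_i$ satisfies $\nabla L(u)=0$ and

$$f_v(z)-f_v(u)=L(z)-L(u)+\sum_{i\in I_+}t_i|h_i(z)|\qquad(z\in C).\tag{4.2}$$

Sums without a stated range run over $I_0$. The first lemma is the only place where the recession matrices are used.

**Lemma 4.2** *Let $T\neq\{0\}$. There is a rational $\delta\in(0,1)$, with $B(u,\delta)\subset\Omega$ and $\delta\le t_i\le1/\delta$ for $i\in I_0$, such that the closed set*

$$P:=\Big\{w\in B(0,\delta):\sum t_i\langle\Delta_i(w),w\rangle\ge\delta|w|\Big(|w|+\sum|\Delta_i(w)|\Big)\Big\}$$

*has the following property. If $\operatorname{dist}(w,T)<\delta|w|$, then $sw\in P$ whenever $|s|$ is small enough.*

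*Proof* There is $c_0>0$ with $\langle Bd,d\rangle\ge c_0(1+\|B\|)$ for all $B\in\mathcal B$ and all unit $d\in T$. Otherwise, passing to a limit gives an element of $\mathcal B$ or of $\mathcal B_\infty\setminus\{0\}$ which violates positivity.

Let $M_i\in\partial^2h_i(u)$. Varying one summand in (2.3) and fixing the others, we get

$$t_i\langle M_id,d\rangle\ge c_0t_i\|M_i\|-K$$

with a constant $K$. Sum these inequalities and take a suitable convex combination with $\sum t_i\langle M_id,d\rangle\ge c_0$. This yields $c>0$ such that

$$\sum t_i\langle M_id,d\rangle\ge2c\Big(1+\sum\|M_i\|\Big).$$

With $c$ in place of $2c$, the same holds for all unit vectors $d$ close enough to $T$.

For such $d$ and any unit vectors $a_i$, apply (2.1) with $\xi=ca_i-t_id$ and sum over $i$. We obtain

$$\liminf_{s\searrow0}\frac1s\sum\langle t_id-ca_i,\Delta_i(sd)\rangle\ge c.$$

Let each $a_i$ range over the finitely many signed coordinate vectors. Then, for small $s>0$,

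$$\sum t_i\langle\Delta_i(sd),d\rangle\ge\frac c2s+\frac c{\sqrt n}\sum|\Delta_i(sd)|.$$

The same applies to $-d$. So every sufficiently small rational $\delta$ works. □

**Lemma 4.3** *Let $T\ne\{0\}$ and $W=T^\perp$. There is $\rho>0$ such that*

$$f_v(z)-f_v(u)\ge\tfrac\delta2|z-u|^2$$

*whenever $z\in C\cap B(u,\rho)$ and the segment from $0$ to $\Pi(z-u)$ lies in $P$.*

*Proof* Write $z-u=w+\nu$ with $w\in T$ and $\nu\in T^\perp$, and put $R:=\sum_{i\in I_+}|h_i(u+w)|$. For $i\in I_+$ we have $h_i(u+w)=\int_0^1\langle\Delta_i(sw),w\rangle\,ds$. The definition of $P$ therefore gives

$$L(u+w)-L(u)=\int_0^1\sum t_i\langle\Delta_i(sw),w\rangle\,ds\ge\tfrac\delta2|w|^2+\delta R.$$

Since $W=T^\perp$, there is $\kappa>0$ with $\sum_{i\in I_+}|\langle\nabla h_i(u),\nu\rangle|\ge2\kappa|\nu|$ on $T^\perp$. By continuity of the gradients, for small $\rho\le\kappa$,

$$\sum_{i\in I_+}|h_i(z)|\ge\kappa|\nu|-R,\qquad|L(z)-L(u+w)|\le\tfrac{\delta\kappa}2|\nu|.$$

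Now (4.2) and $t_i\ge\delta$ give

$$f_v(z)-f_v(u)\ge\tfrac\delta2|w|^2+\tfrac{\delta\kappa}2|\nu|\ge\tfrac\delta2|z-u|^2.\qquad\square$$

*Proof of Theorem 4.1* A point with $T(u)=\{0\}$ is an isolated common zero of its active constraints. Hence there are only countably many such points. For each of them, the vectors $v$ belonging to triples with $W\ne\mathbb R^n$ lie in finitely many proper affine subspaces. We put these subspaces into $\mathcal N$. If $W=\mathbb R^n$, then (4.2) gives even linear growth. From now on we consider triples with $k:=\dim T\ge1$.

*Step 1: Countably many classes.* For each certified triple, choose $\delta$ by Lemma 4.2 and put $\varepsilon:=\delta^2/100$. Apply Lemma 2.5 twice, with $\Sigma$ the unit sphere of $T$:

- for $Y=\mathbb R^n$ and $O=\{w:\operatorname{dist}(w,T)<\delta|w|\}$, obtaining a set $Z$;
- for $Y=T$ and $O=T\setminus\{0\}$, obtaining a set $Z_T$.

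Choose a rational $\rho\le\varepsilon$ which serves in both applications and, if $W=T^\perp$, in Lemma 4.3. Then choose a positive rational $r_0\le\rho$ with the following property. If $0<|z-u|\le r_0$ and $h_i(z)=0$ for all $i\in I(u)$, then $\widehat{z-u}$ is within $\rho/4$ of a unit vector of $T$.

Sort the triples by $I(u)$, $I_+$, $k$, $\dim W$, $\delta$, $\rho$ and $r_0$. By separability, we can subdivide further into countably many classes such that any two triples of a class satisfy

$$|u-u'|\le r_0,\qquad\max\{|t-t'|,\ \|\Pi-\Pi'\|,\ d_H(Z,Z'),\ d_H(Z_T,Z'_T)\}\le\rho/4.$$

Here $d_H$ is the Hausdorff distance, and primes refer to the second triple. It suffices to find a null set for one class, which we now fix.

*Step 2: Comparison of two triples.* For two triples of the class, put

$$r:=|u'-u|,\qquad\pi:=\sum t_i'\big(\nabla h_i(u')-\nabla h_i(u)\big).$$

By stationarity, $v'-v-\pi\in W$.

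Suppose that $r>0$. Let $e:=\widehat{u'-u}$, and choose a unit vector $e_0\in T$ with $|e-e_0|\le\rho/4$. Write $e_0=a+b$ with $a,b\in Z$ and $|a-b|\le\varepsilon$. Put $b':=e-a$ and

$$z:=u+ra=u'-rb'.$$

Since $\operatorname{dist}(b',Z')\le\rho/2$, we have $z-u\in P$ and $z-u'\in P'$. With $\alpha_i:=\nabla h_i(z)-\nabla h_i(u)$ and $\beta_i:=\nabla h_i(u')-\nabla h_i(z)$, this means

$$\sum t_i\langle\alpha_i,\widehat a\rangle\ge\delta\Big(r|a|+\sum|\alpha_i|\Big),\qquad\sum t'_i\langle\beta_i,\widehat{b'}\rangle\ge\delta\Big(r|b'|+\sum|\beta_i|\Big).$$

The vectors $\widehat a$ and $\widehat{b'}$ are within $3\varepsilon$ of $e$. Hence $t_i\widehat a$ and $t_i'\widehat{b'}$ are within $4\varepsilon/\delta\le\delta/2$ of $t_i'e$. Adding the two inequalities and using $|a|+|b'|\ge1$, we get

$$\langle\pi,e\rangle\ge\delta r+\tfrac\delta2\sum(|\alpha_i|+|\beta_i|)\ge50\varepsilon(r+|\pi|).$$

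Since $e_0\perp W$, it follows that

$$|\Pi(v'-v)|\ge\langle v'-v,e_0\rangle\ge49\varepsilon(r+|\pi|).\tag{4.3}$$

If $r=0$, then $\pi=0$, and the inequality between the outer terms is trivial.

*Step 3: The null set.* Let $A$ be the closure of the set of vectors $v$ occurring in the class. It is compact. By (4.3), $u$ is a Lipschitz function of $v$ within the class. Extend this function to a Lipschitz mapping $U:\mathbb R^n\to\mathbb R^n$. The set $U(A)$ lies in a compact ball inside $\Omega$.

Let $T_0$ and $\Pi_0$ be the subspace and the projection of one fixed triple of the class. Consider two triples with

$$\operatorname{dist}(v'-v,T_0)<\varepsilon|v'-v|.\tag{4.4}$$

Then $|\pi|\ge|\Pi(v'-v)|\ge\frac12|v'-v|$. By (4.3), the definition of $\pi$ and the choice of $r_0$, respectively,

$$\begin{aligned}
\langle v'-v,U(v')-U(v)\rangle&\ge\varepsilon|v'-v|\,|U(v')-U(v)|,\\
|v'-v|&\le\tfrac2\delta\sum|\nabla h_i(U(v'))-\nabla h_i(U(v))|,\\
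|\Pi_0(U(v')-U(v))|&\ge\tfrac12|U(v')-U(v)|.
\end{aligned}\tag{4.5}$$

Condition (4.4) is open, so (4.5) extends to all $v,v'\in A$ satisfying (4.4).

For $b\in T_0^\perp$, consider the mapping $\xi\mapsto\Pi_0U(b+\xi)$ of $T_0$ into itself. By (4.5), on the compact set $\{\xi\in T_0:b+\xi\in A\}$ it is injective and satisfies (2.4) with constant $\varepsilon$. Proposition 2.7, together with the theorems of Lebesgue, Rademacher and Fubini, shows that almost every $v\in A$ has the following properties:

- $v$ is a density point of $A$;
- $U$ is differentiable at $v$;
- if $k\ge2$, then $DU(v)$ is injective on $T_0$.

Put the other points of $A$ into $\mathcal N$, and fix a triple $(u,t,v)$ of the class with $v\notin\mathcal N$.

We claim that $W=T^\perp$. Otherwise take a unit vector $\nu$ orthogonal to both $T$ and $W$. For every triple of the class, (4.3) gives

$$|\langle v'-v,\nu\rangle|\le|\pi|\le|\Pi(v'-v)|/\varepsilon.$$

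So $A$ misses an open cone with vertex $v$, which is impossible at a density point.

Since $k$ and $\dim W$ are constant in the class, Lemma 4.3 applies to all its triples. If $k=1$, the segment from $0$ to $w$ lies in $P$ for all small $w\in T$. In this case Lemma 4.3 proves (1).

*Step 4: The case $k\ge2$.* Let $r_j\searrow0$ and $\xi\in T_0$. By density, the class contains triples with

$$v_j=v+r_j\xi+o(r_j),\qquad u_j=u+r_jDU(v)\xi+o(r_j).$$

Since $I(u_j)=I(u)$, we have $DU(v)\xi\in T$. Thus $DU(v)$ maps $T_0$ isomorphically onto $T$. Let $Q:T\to T_0$ be the inverse. By the first inequality in (4.5), the form $q(w):=\frac12\langle Qw,w\rangle$ is positive definite on $T$.

Let $e\in T$ be a unit vector, and write $e=a+b$ with $a,b\in Z_T$ and $|a-b|\le\varepsilon$. Fix an integer $M\ge1$. Let $w_0=0,w_1,\dots,w_{2M}=e$ have increments alternately equal to $a/M$ and $b/M$. Choose triples of the class with

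$$u_j^l=u+r_jw_l+o(r_j),\qquad v_j^l=v+r_jQw_l+o(r_j).$$

For $l=0$ we take $(u,t,v)$ itself.

Let $z_j\in C$ satisfy $z_j=u+r_jw_{l\pm1}+o(r_j)$. If $\Pi_j^l$ is the projection belonging to the triple at $u_j^l$, then

$$\Pi_j^l(z_j-u_j^l)=\pm\frac{r_j}M\big(\Pi_j^lc+o(1)\big)\quad\text{with }c\in\{a,b\}.$$

For large $j$, the vector in parentheses lies in $T(u_j^l)$ and is within $\rho$ of the set $Z_T$ of that triple. Lemmas 2.5(2) and 4.3 give $f_{v_j^l}(z_j)\ge f_{v_j^l}(u_j^l)$. That is,

$$f_v(z_j)-f_v(u_j^l)\ge\langle v_j^l-v,z_j-u_j^l\rangle=r_j^2\langle Qw_l,w_{l\pm1}-w_l\rangle+o(r_j^2).\tag{4.6}$$

Now take any feasible points $z_j=u+r_je+o(r_j)$. Summing (4.6) along the chain $u,u_j^1,\dots,u_j^{2M-1},z_j$ gives

$$\liminf_j\frac{f_v(z_j)-f_v(u)}{r_j^2}\ge\sum_{l=0}^{2M-1}\langle Qw_l,w_{l+1}-w_l\rangle.$$

Summing (4.6) from $u_j^{2M}$ back to $u$ gives

$$\limsup_j\frac{f_v(u_j^{2M})-f_v(u)}{r_j^2}\le\sum_{l=1}^{2M}\langle Qw_l,w_l-w_{l-1}\rangle.$$

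Both sums equal $q(e)+O(1/M)$. Letting $M\to\infty$ proves (4.1).

Suppose that (1) fails. Then there are feasible points $z_j=u+r_je_j$ with $r_j\searrow0$, $|e_j|=1$, $e_j\to e$ and $f_v(z_j)-f_v(u)\le r_j^2/j$. By (4.2), $h_i(z_j)=o(r_j)$ for $i\in I_+$. Hence $e\in W^\perp=T$, which contradicts (4.1). □

**Remark 4.4** With a lower limit in (2.1), Theorem 4.1 fails even for $n=1$. In the notation of Sect. 3, let $f:=-\psi-\sum_J\zeta_J$. Here $\zeta_J\ge0$ is smooth and supported in the gap of $J$, and $\zeta_J'$ has range $[-2\mu_j,2\mu_j]$ when $J$ has level $j$.

Since $\mu_j/\ell_j\to\infty$, for almost every $p\in(0,1)$ the difference quotients of $f'$ at $X(p)$ are unbounded above and below on each side. Thus $\{1\}$ satisfies the weaker definition. But $X(p)$ is a strict maximizer of $f_{-p}$.

## 5 Application

Without constraints and without a lower level, we obtain the problem of minimizing $f_v$ on an open set $\Omega\subset\mathbb R^n$, where $f\in C^1(\Omega)$. For $n\geq 2$ and almost every $v$, approximate Hessians then certify nothing beyond the classical condition.

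**Corollary 5.1** *Let $n\ge2$. For almost every $v$ and every $u$ with $\nabla f(u)=v$, the following statements are equivalent.*

(1) *Some approximate Hessian of $f$ at $u$, bounded or not, is positive on $\mathbb R^n$.*

(2) *The gradient $\nabla f$ is Fréchet differentiable at $u$, with a positive definite derivative.*

*Proof* If (2) holds, the derivative alone forms the required approximate Hessian. Assume (1) and $v\notin\mathcal N$. We use the notation of the last proof, where now $T=T_0=\mathbb R^n$.

Let $z_j=u+r_je+o(r_j)$ with $|e|=1$ and $r_j\searrow0$. Fix $a\in Z$ and $\theta>0$. Choose triples of the class with

$$u_j^\pm=u+r_j(e\pm\theta a)+o(r_j),\qquad\nabla f(u_j^\pm)=v_j^\pm=v+r_jQ(e\pm\theta a)+o(r_j).$$

For large $j$, the vector $z_j-u_j^\pm$ lies in the set $P$ of the corresponding triple. Hence

$$\langle\nabla f(z_j)-v_j^-,\widehat a\rangle\ge\tfrac\delta2|\nabla f(z_j)-v_j^-|,\qquad\langle v_j^+-\nabla f(z_j),\widehat a\rangle\ge0.$$

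Adding gives $|\nabla f(z_j)-v_j^-|\le\frac2\delta|v_j^+-v_j^-|$. Consequently,

$$\limsup_j\frac{|\nabla f(z_j)-v-r_jQe|}{r_j}\le\Big(1+\frac4\delta\Big)\theta|Qa|.$$

Letting $\theta\to0$ shows that $Q$ is the derivative of $\nabla f$ at $u$. □

**Remark 5.2** The restrictions on the dimension in Corollary 5.1 and Theorem 4.1(2) are needed. Take $n=1$ and $f=\psi$. For almost every $v\in(0,1)$ we have $f''(X(v))=+\infty$. So $[1,\infty)$ is a positive approximate Hessian at $X(v)$, and no bounded approximate Hessian exists there.

**Proposition 5.3** *Let $n\ge2$ and let $\omega$ be as in Sect. 3. There are $f\in C^{1,\omega}(\mathbb R^n)$ and a set of Hausdorff dimension $n$ such that, for every $v$ in this set, $\nabla f(v)=v$ and $\{\mathrm{Id}\}$ is an approximate Hessian of $f$ at $v$, but $v$ is not a local minimizer of $f_v$.*

*Proof* In the notation of Sect. 3, put

$$f(x):=\tfrac12|x|^2-\sum_{j\ge1}2^{-j}D_{j-1}^{-1}\chi_j(x_1,x_2).$$

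Consider the vectors $v$ for which $v_1\in E$ and $v_2$ satisfies the condition on $z$ in (b). The function $\sigma$ has modulus of continuity $O(r\log(e+1/r))$. By the mass distribution principle, $E$ has dimension $1$. So these vectors form a set of dimension $n$.

Clearly $\nabla f(v)=v$. Let $J_j$ be the interval of level $j$ containing $v_1$. Lemma 3.1(1) used only the condition on $z$. Hence the terms belonging to the intervals $J_j$, and their gradients, vanish near $v$ on each line through $v$.

Any other term of level $j$ has gradient at most $2^{-j}\ell_j$, and its support has distance at least $\ell_j/2$ from $v$. Therefore $\nabla f(v+sd)=v+sd+o(s)$ for every $d$.

Finally, complete the points $x^j$ in (3.4) by the remaining coordinates of $v$. Then

$$f_v(x^j)-f_v(v)\le\tfrac12s_j^2-2^js_j^2<0.\qquad\square$$

## 6 Conclusion

We have examined how far upper semicontinuity can be removed from the approximate Hessian form of the sufficient condition in [3]. For finitely many inequality constraints, with $C^1$ data and a $C^1$ value function, it can be removed for almost every linear perturbation, when the condition is formed as in Definitions 2.1 and 2.3. The examples show that this statement admits neither semidefinite recession matrices, nor general convex set valued constraints, nor an exceptional set of smaller Hausdorff dimension. No modulus of continuity weaker than Lipschitz removes these three obstructions. The positive result does not cover nonsmooth value functions, or approximate Hessians of the Lagrangian that are not of the form (2.3).
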